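\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}
\newcommand{\CH}{\mathcal H}\newcommand{\CK}{\mathcal K}\newcommand{\CN}{\mathcal N}
\newcommand{\BC}{\mathbb C}\newcommand{\BR}{\mathbb R}
\newcommand{\TC}[1]{\mathcal T(\Gamma(#1))}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}\DeclareMathOperator{\rank}{rank}

\title[How few states certify a Gaussian channel?]{How few states certify a Gaussian channel, and what is a Gaussian operation?}
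\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A quantum channel on finitely many bosonic modes that preserves all Gaussian states is known to have a Gaussian unitary dilation. We strengthen this theorem in three directions. First, it suffices that infinitely many members of one explicit sequence of coherent states, converging to the vacuum, have Gaussian outputs. This holds for finitely or countably many modes, and no finite family of inputs suffices. Second, we treat trace non-increasing operations with finitely many input modes. If such an operation has rank at least two and preserves Gaussian states up to normalization, then it is implemented exactly by a Gaussian unitary, vacuum ancillas and post-selection on the vacuum. Third, if a channel with $n$ output modes sends every coherent state to within $\eps$ of a Gaussian state in trace norm, then it is within $O(n/\sqrt{\log(1/\eps)})$ of a Gaussian channel on coherent states of bounded amplitude. This dependence on $\eps$ is optimal.
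\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Gaussian channels describe loss, amplification and thermal noise in optical communication. They can be introduced through their action on Weyl operators, through a Gaussian unitary dilation, or by asking that Gaussian inputs give Gaussian outputs. Devendra, John and Sumesh \cite[Theorem 3.1]{DJS25} proved that these descriptions agree for completely positive trace-preserving maps on $d<\infty$ modes. The passage from preservation of Gaussian states to the Weyl formula is due to De Palma, Mari, Giovannetti and Holevo \cite{DMGH15}, who do not need complete positivity for it; see also Poletti \cite{Pol22}. These results assume that every Gaussian input has an exactly Gaussian, normalized output.

A much smaller family of inputs is known to suffice for unitaries. Zhao and Zhuang \cite[Theorem 7]{ZZ26} showed that a unitary on finitely many modes is Gaussian if it has Gaussian outputs on a set of coherent states of positive measure. Their argument uses the Bargmann function of the pure output, and they list a finite-error version allowing mixed outputs as an open direction. For post-selected operations, Giedke and Cirac \cite{GC02} and Fiur\'a\v sek \cite{Fiu02} work with a Gaussian Choi state, and so assume that Gaussianity is preserved in the presence of an entangled reference system.

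Our main theorem, Theorem \ref{thm-main}, shows that an arbitrary channel is Gaussian as soon as the coherent states with mean vectors
\[
(2^{-k},3^{-k},5^{-k},7^{-k},\dots)
\]
have Gaussian outputs for infinitely many $k$. The input and output may have different, and countably infinite, numbers of modes. Complete positivity can be replaced by the Schwarz inequality. Theorem \ref{thm-op} removes trace preservation when there are finitely many input modes. It shows that the reference system of \cite{GC02,Fiu02} is needed only for maps of rank one, and it gives a dilation that reproduces the success probability exactly. Theorems \ref{thm-stable} and \ref{thm-sharp} allow errors. For finitely many output modes, they determine the optimal rate at which a channel approaches the Gaussian channels when its outputs on all coherent states approach the Gaussian states.

Section \ref{sec-prelim} fixes notation and introduces the analytic continuation on which the proofs rest. Sections \ref{sec-channels}, \ref{sec-op} and \ref{sec-stable} deal with channels, operations and stability, in that order. The example showing that the rate is optimal is in the Appendix.

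\section{Preliminaries}\label{sec-prelim}

Throughout, $\CH,\CK,\CN$ are separable complex Hilbert spaces of finite or infinite dimension, with inner products antilinear in the first variable. We also regard them as real Hilbert spaces with $x^Ty:=\re\ip xy$. We write $X^T$ for the real adjoint and $J$ for multiplication by $-i$, so that $x^TJy=\im\ip xy$. An inequality $Y+i\Sigma\ge0$ between real linear operators means that $z^TYz'+iz^T\Sigma z'$ is a positive semidefinite kernel.

The trace class on the symmetric Fock space $\Gamma(\CH)$ is $\TC\CH$, and the dual of a bounded map $\Psi$ between trace classes is $\Psi^*$. An \emph{operation} is a completely positive trace non-increasing map. A \emph{channel} is a trace-preserving operation.

\subsection{Weyl Operators and Gaussian States}
We use the conventions of \cite{DJS25}. The exponential vectors satisfy $\ip{e(u)}{e(v)}=e^{\ip uv}$, and $\Omega=e(0)$ is the vacuum. For a contraction $Z$ we put $\Gamma(Z)e(u)=e(Zu)$. The Weyl operators satisfy
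\[
W(u)\Omega=e^{-\|u\|^2/2}e(u),\qquad W(u)W(v)=e^{-i\im\ip uv}W(u+v),
\]
and the field operators are defined by $W(tz)=e^{-itP(z)}$.

A trace-class operator $\rho$ is determined by the continuous function $\hat\rho(z)=\tr\rho W(z)$. A state is \emph{Gaussian}, and is written $\rho_{(m,S)}$, if
\[
\hat\rho(z)=\exp\{-im^Tz-\tfrac12z^TSz\}
\]
with $S$ bounded and symmetric. Then $S+iJ\ge0$, so $S$ is invertible. A nonnegative multiple of a Gaussian state, zero included, is called \emph{Gaussian up to scale}. The coherent states are $\rho_m:=\rho_{(m,I)}=\pr{\psi_m}$, where $\psi_m=W(im/2)\Omega$. For finitely many modes, with $\gamma_\Delta$ the centred normal law of covariance $\Delta\ge0$,
\begin{equation}\label{eq-conv}
\rho_{(m,S+\Delta)}=\int\rho_{(m+y,S)}\,\gamma_\Delta(dy).
\end{equation}

A unitary $U:\Gamma(\CH)\to\Gamma(\CK)$ is \emph{Gaussian} if $U^\dagger W(z)U=e^{-iw^Tz}W(Lz)$ for a vector $w$ and a bounded invertible symplectic map $L$. Gaussian unitaries, vacuum ancillas and partial traces all preserve Gaussian states.

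By \cite[Theorem 5.1]{BJS19}, every Gaussian state is, up to a Gaussian unitary, a product of vacuum and thermal modes with summable mean photon numbers. Such a product is purified by two-mode squeezers with square-summable parameters, which define a unitary by Shale's theorem \cite[Theorem 2.7]{BJS19}. We use this known purification in the following form.

\begin{proposition}\label{prop-pur}
For every Gaussian state $\rho_{(w,S)}$ on $\Gamma(\CK)$ there are a Gaussian unitary $G$ on $\Gamma(\CK\oplus\CK)$ and a real linear map $T_0:\CK\to\CK\oplus\CK$ such that
\[
G^\dagger W(z\oplus0)G=e^{-iw^Tz}W(T_0z),\qquad \ip{T_0z}{T_0z'}=z^TSz'+i\im\ip z{z'}.
\]
\end{proposition}

\subsection{Symbols and Complete Sets}
The Berezin \emph{symbol} of a bounded operator $A$ on $\Gamma(\CH)$ is $\widetilde A(m)=\tr A\rho_m$. Let $[x,y]$ denote the point with real part $x$ and imaginary part $y$ in the complexification of the real space $\CH$. The symbol has the entire extension
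\[
\widetilde A[x,y]=e^{-\ip vu}\ip{e(v)}{Ae(u)},\qquad u=\tfrac i2(x-Jy),\quad v=\tfrac i2(x+Jy),
\]
since $u$ is linear and $v$ is antilinear in $[x,y]$. Normalizing the exponential vectors gives
\begin{equation}\label{eq-symbol}
|\widetilde A[x,y]|=e^{\|y\|^2/2}\,|\ip{\psi_{x+Jy}}{A\psi_{x-Jy}}|\le\|A\|\,e^{\|y\|^2/2}.
\end{equation}
In particular $\widetilde A$ determines $A$, so the coherent states span a dense subspace of $\TC\CH$. By Cauchy's estimate, $\widetilde A$ has a bounded gradient on $\CH$.

\begin{defn}
A set $\Lambda\subseteq\CH$ is \emph{complete} if the only bounded operator whose symbol vanishes on $\Lambda$ is $0$.
\end{defn}

Balls are complete, and so are sets of positive measure when $\dim\CH<\infty$. To obtain a much smaller example, fix a real orthonormal basis $(f_j)$ of $\CH$, let $\pi_j$ be the $j$th prime, and put
\[
m_k=\sum_j\pi_j^{-k}f_j,\qquad k\ge1.
\]
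The next lemma is an instance of Bohr's correspondence between power series and Dirichlet series \cite{Boh13}.

\begin{lemma}\label{lem-bohr}
A bounded holomorphic function $g$ near the origin that vanishes at infinitely many $m_k$ vanishes near the origin. Hence $\{cm_k:k\in I\}$ is complete for every $c>0$ and every infinite $I\subseteq\mathbb N$.
\end{lemma}

\begin{proof}
Choose $k_0$ so that $|g|\le C$ on an open ball containing the polydisc $|\zeta_j|\le\pi_j^{-k_0}$. Let $c_n$ be the Taylor coefficient of the monomial $\prod\zeta_j^{\nu_j}$, where $n=\prod\pi_j^{\nu_j}$. Cauchy's estimate gives $|c_n|\le Cn^{k_0}$. Truncating to finitely many coordinates and passing to the limit, we get $g(m_k)=\sum_nc_nn^{-k}$ for $k\ge k_0+2$.

If $n_0$ were the least index with $c_{n_0}\ne0$, then $n_0^kg(m_k)$ would tend to $c_{n_0}$, contrary to the hypothesis. So all $c_n$ vanish. Thus $g$ vanishes at finitely supported vectors near the origin, and continuity finishes the proof.
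\end{proof}

\section{Gaussian Channels}\label{sec-channels}

We begin by expressing Gaussianity as a cubic identity, which can then be continued analytically in the input. Characterizing Gaussian states by a symmetry of three copies is a familiar idea; see \cite{GWM+25}.

\begin{lemma}\label{lem-cubic}
Let $f$ be a continuous complex function on a real Hilbert space, with $f(0)\ne0$. Then
\begin{equation}\label{eq-cubic}
f(z)f(z+3h)^2=f(z+h)^2f(z+4h)\qquad\forall\,z,h
\end{equation}
if and only if $f$ is the exponential of a continuous polynomial of degree at most two. In particular, a positive trace-class operator $\sigma$ is Gaussian up to scale if and only if $\hat\sigma$ satisfies \eqref{eq-cubic}.
\end{lemma}

\begin{proof}
The triples $(0,3,3)$ and $(1,1,4)$ have equal sums and equal sums of squares. This proves sufficiency.

Conversely, restrict $f$ to a line, and let $g$ be a continuous logarithm of $f$ on a maximal interval $I$ where $f\ne0$. The expression
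\[
g(t)+2g(t+3h)-2g(t+h)-g(t+4h)
\]
is continuous, takes values in $2\pi i\mathbb Z$ and vanishes at $h=0$. It is therefore zero. Mollifying in $t$ and differentiating three times at $h=0$ gives $-12g'''=0$. Thus $g$ is a polynomial of degree at most two. Then $f$ cannot tend to zero at a finite endpoint of $I$, so $I$ is the whole line.

Using lines through $0$, we see that $f$ has no zeros. Its continuous logarithm has degree at most two on every line. By Lagrange interpolation it is a polynomial on every finite-dimensional subspace, necessarily of degree at most two. The last assertion follows from $\hat\sigma(-z)=\overline{\hat\sigma(z)}$ and $\hat\sigma(0)=\tr\sigma$.
\end{proof}

\begin{lemma}\label{lem-liouville}
Let $f:\BC\times\BR\to\BC$ be continuous and entire in the first variable, with $|f(s,t)|\le Ce^{C|s|^2}$. Suppose that $p:=f(\cdot,0)$ is not identically zero and that every $f(s,\cdot)$ satisfies \eqref{eq-cubic}. Then there are constants $a_0,a_1,b$ such that
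\[
f(s,t)=p(s)\exp\{-i(a_0+a_1s)t-\tfrac12bt^2\}.
\]
\end{lemma}

\begin{proof}
Off the zeros of $p$, Lemma \ref{lem-cubic} gives $f(s,t)=p(s)\exp\{-ia(s)t-\frac12b(s)t^2\}$. Locally, $a$ and $b$ are linear combinations of the principal logarithms of $f(s,\pm t_0)/p(s)$ for a small $t_0$. Hence they are holomorphic.

Boundedness in $t$ forces $\re b\ge0$. So $1/(1+b)$ extends to a bounded entire function, and $b$ is constant. Put $\beta=1+\re b$ and take $t=\im a(s)/\beta$ in the growth bound. This yields
\[
(\im a(s))^2\le2\beta\big(\log C+C|s|^2-\log|p(s)|\big).
\]
If $a=\sum_{k\in\mathbb Z}a_k(s-s_0)^k$ near the circle $|s-s_0|=r$, then the mean of $(\im a)^2$ over this circle is at least
\[
\tfrac12\sum_{k\ge1}|a_kr^k-\bar a_{-k}r^{-k}|^2.
\]
At a zero $s_0$ of $p$, the mean is $O(\log(1/r))$ as $r\to0$. The principal part therefore vanishes, and $a$ is entire. As $r\to\infty$, Jensen's formula bounds the mean of $\log|p|$ from below. So the mean of $(\im a)^2$ is $O(r^2)$, and $a_k=0$ for $k\ge2$. The formula extends to the zeros of $p$ by continuity.
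\end{proof}

\begin{proposition}\label{prop-rigid}
Let $\Psi:\TC\CH\to\TC\CK$ be a nonzero bounded positive map, and let $E=\Psi^*(I)$. Suppose that $\Psi(\rho_m)$ is Gaussian up to scale for all $m\in\Lambda$, where $\sqrt3\Lambda$ is complete. Then there are a bounded real linear map $X:\CK\to\CH$ and a Gaussian state $\rho_{(w,S)}$ such that
\begin{equation}\label{eq-rigid}
\Psi(\rho_m)=\widetilde E(m)\,\rho_{(X^Tm+w,S)}\qquad\forall\,m\in\CH.
\end{equation}
\end{proposition}

\begin{proof}
Let $F(\cdot,z)$ be the symbol of $\Psi^*(W(z))$, so that $F(m,\cdot)=\widehat{\Psi(\rho_m)}$. The rule $Ve(\sqrt3u)=e(u)^{\otimes3}$ defines an isometry, and
\[
\widetilde A_1(m)\widetilde A_2(m)\widetilde A_3(m)=\widetilde D(\sqrt3m),\qquad D=V^\dagger(A_1\otimes A_2\otimes A_3)V.
\]
For fixed $z$ and $h$, the difference between the two sides of \eqref{eq-cubic} for $F(m,\cdot)$ is thus a symbol evaluated at $\sqrt3m$. It vanishes for $m\in\Lambda$. By completeness it vanishes for all real and complex $m$.

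Choose a ball on which $\widetilde E>0$. By Lemma \ref{lem-cubic}, $\Psi(\rho_m)=\widetilde E(m)\rho_{(a(m),S(m))}$ on this ball. By \eqref{eq-symbol}, Lemma \ref{lem-liouville} applies to $F(m+sx,tz)$ whenever $m$ lies in the ball, $x\in\CH$ and $z\in\CK$. Hence $S(m)$ is a constant $S$ on the ball, and $a$ is affine on every segment in it. So $a(m)=Tm+w$ with $T$ real linear.

Applied to the lines through the centre, the same lemma shows that $\Psi(\rho_m)=\widetilde E(m)\rho_{(Tm+w,S)}$ for every $m$. Finally, $m\mapsto e^{-i(Tm)^Tz}$ is continuous on the ball, so each functional $m\mapsto(Tm)^Tz$ is bounded. By the closed graph theorem $T$ is bounded. Take $X=T^T$.
\end{proof}

For finitely many modes the next proposition is known \cite{CEGH08,DJS25}. The proof below avoids extending a symplectic basis, and so covers infinitely many modes as well.

\begin{proposition}\label{prop-dil}
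Let $\rho_{(w,S)}$ be a Gaussian state on $\Gamma(\CK)$, let $X:\CK\to\CH$ be bounded and real linear, and put $Y=S-X^TX$. Suppose that
\begin{equation}\label{eq-cp}
Y+i(J-X^TJX)\ge0.
\end{equation}
Then there is a Gaussian unitary $U:\Gamma(\CH\oplus\CN)\to\Gamma(\CK\oplus\CN')$ such that the channel
\begin{equation}\label{eq-dil}
\Psi(\rho)=\tr_2\big(U(\rho\otimes\pr\Omega)U^\dagger\big)
\end{equation}
satisfies
\begin{equation}\label{eq-weyl}
\Psi^*(W(z))=\exp\{-iw^Tz-\tfrac12z^TYz\}\,W(Xz)\qquad\forall\,z\in\CK.
\end{equation}
If $\CH$ and $\CK$ are finite-dimensional, then $\CN$ and $\CN'$ can be chosen finite-dimensional.
\end{proposition}

\begin{proof}
The kernel in \eqref{eq-cp} is real bilinear, bounded and positive semidefinite. It therefore equals $\ip{Bz}{Bz'}$ for a bounded real linear map $B:\CK\to\CN_0$, where $\CN_0$ is the closed complex span of $B\CK$. Then $Tz=Xz\oplus Bz$ satisfies
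\[
\ip{Tz}{Tz'}=z^TSz'+i\im\ip z{z'}=\ip{T_0z}{T_0z'},
\]
with $G$ and $T_0$ as in Proposition \ref{prop-pur}.

So $Tz\mapsto T_0z$ extends to a complex linear isometry between the closed complex spans. After adding direct summands, it extends to a unitary
\[
Z:\CH\oplus\CN_0\oplus\CN_1\to\CK\oplus\CK\oplus\CN_2.
\]
If $\CH$ and $\CK$ are finite-dimensional, choose $\CN_1,\CN_2$ to equalize the total dimensions. Otherwise take $\CN_1=\CN_2=\ell^2$. The Gaussian unitary $U=(G\otimes I)\Gamma(Z)$ satisfies
\[
U^\dagger W(z\oplus0)U=e^{-iw^Tz}\,W(Xz)\otimes W(Bz)\otimes I.
\]
Since $\|Bz\|^2=z^TYz$, taking the vacuum expectation in the ancillas gives \eqref{eq-weyl}.
\end{proof}

These propositions combine to give the main result.

\begin{theorem}\label{thm-main}
Let $\CH,\CK$ be separable, and let $\Psi:\TC\CH\to\TC\CK$ be a bounded trace-preserving linear map such that $\Psi^*(A^\dagger A)\ge\Psi^*(A)^\dagger\Psi^*(A)$ for all bounded $A$. (Every channel has this property.) The following are equivalent:
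\begin{enumerate}[label=(\roman*)]
\item $\Psi(\rho_{m_k})$ is Gaussian for infinitely many $k$;
\item $\Psi(\rho_m)$ is Gaussian for all $m$ in some set $\Lambda$ such that $\sqrt3\Lambda$ is complete;
\item formula \eqref{eq-weyl} holds for some $w$ and some bounded real linear $X$ and $Y=Y^T$;
\item for some such $w,X,Y$, we have $\Psi(\rho_{(m,S)})=\rho_{(X^Tm+w,\,X^TSX+Y)}$ for every Gaussian state $\rho_{(m,S)}$;
\item $\Psi$ has the form \eqref{eq-dil} with $U$ a Gaussian unitary;
\item $\Psi$ is completely positive, and $\mathrm{id}_{\TC\CN}\otimes\Psi$ preserves Gaussian states for every $\CN$;
\item $\Psi$ preserves Gaussian states.
\end{enumerate}
In this case \eqref{eq-cp} holds, and we call $\Psi$ a Gaussian channel.
\end{theorem}

\begin{proof}
$(i)\Rightarrow(ii)$. This is Lemma \ref{lem-bohr}.

$(ii)\Rightarrow(iii)$. The map $\Psi$ is positive and $E=I$. Apply Proposition \ref{prop-rigid} and put $Y=S-X^TX$. By \eqref{eq-rigid}, the two sides of \eqref{eq-weyl} have the same symbol.

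$(iii)\Rightarrow(v)$. The vacuum is sent to the Gaussian state $\rho_{(w,S)}$ with $S=X^TX+Y$. Let $\phi$ be its characteristic function. Then $\Psi^*(W(z))\Omega=\phi(z)e(Xz)$, and
\begin{equation}\label{eq-gram}
\tr\big(\rho_{(w,S)}W(z)^\dagger W(z')\big)=\overline{\phi(z)}\phi(z')\exp\{z^TSz'+i\im\ip z{z'}\}.
\end{equation}
Apply the Schwarz inequality to linear combinations of Weyl operators and take vacuum expectations. It follows that
\[
\exp\{z^TSz'+i\im\ip z{z'}\}-\exp\ip{Xz}{Xz'}
\]
is a positive semidefinite kernel. Replace $z,z'$ by $tz,tz'$, divide by $t^2$ and let $t\to0$. This gives \eqref{eq-cp}. The channel supplied by Proposition \ref{prop-dil} has the same output characteristic functions as $\Psi$, and so equals $\Psi$.

The implication $(iii)\Rightarrow(iv)$ follows by taking expectations in \eqref{eq-weyl}. The implications $(iv)\Rightarrow(vii)$ and $(v)\Rightarrow(vi)\Rightarrow(vii)\Rightarrow(i)$ are immediate.
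\end{proof}

\begin{rmk}\label{rmk-sharp}
No finite family of inputs can replace the one in (i), and no incomplete set can serve as $\Lambda$ in (ii). Indeed, suppose that a family of states does not span a dense subspace. Choose a nonzero self-adjoint contraction $A$ that annihilates it. On one output mode put
\[
\sigma=\sum_{n\ge0}2^{-n-1}\pr n,\qquad\delta=\tfrac14(\pr0-\pr1).
\]
Since $\sigma\pm\delta$ are states, the formula
\[
\Psi(\rho)=\tr\big(\tfrac{I+A}2\rho\big)(\sigma+\delta)+\tr\big(\tfrac{I-A}2\rho\big)(\sigma-\delta)
\]
defines a channel. It sends the whole family to the thermal state $\sigma$. If $\widetilde A(m)\ne0$, then $\Psi(\rho_m)$ is phase invariant with a non-geometric photon distribution, so it is not Gaussian.

The transposition shows that the Schwarz inequality cannot be weakened to positivity.
\end{rmk}

The theorem also simplifies the criterion for linear optical channels in \cite[Section 4]{DJS25}. Passive dilations of channels already known to be Gaussian were characterized by Idel and K\"onig \cite{IK17}. In the following statement Gaussianity is not assumed.

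\begin{cor}
A channel on $\Gamma(\BC^d)$ is implemented by a multiport interferometer, that is, by \eqref{eq-dil} with $U=\Gamma(Z)$ for a unitary matrix $Z$, if and only if it fixes the vacuum and satisfies Theorem \ref{thm-main}(i). The least number of environment modes is then $\frac12\rank_\BR Y$.
\end{cor}

\begin{proof}
An interferometer with $d'$ environment modes gives a Gaussian channel that fixes the vacuum and has $\rank_\BR Y\le2d'$. Conversely, the two conditions give a Gaussian channel with $w=0$ and $S=I$. The map $T=X\oplus B$ in the proof of Proposition \ref{prop-dil} then preserves complex inner products, and so is complex linear. Hence $\dim_\BC\CN_0=\frac12\rank_\BR Y$. Extend $T$ to a unitary $Z^\dagger$ of $\BC^d\oplus\CN_0$.
\end{proof}

\section{Gaussian Operations}\label{sec-op}

In this section $\Psi:\TC{\BC^d}\to\TC\CK$ is a nonzero operation with $d<\infty$, and $E=\Psi^*(I)$. The \emph{rank} of $\Psi$ is the dimension of its range. The first step is to show that the success probability is forced to be a Gaussian function. We use \eqref{eq-conv} for this, following the idea of \cite{DMGH15}.

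\begin{lemma}\label{lem-effect}
Suppose that $\Psi$ has rank at least two and that its output on every Gaussian state is Gaussian up to scale. Then $\widetilde E$ is the exponential of a real polynomial of degree at most two.
\end{lemma}

\begin{proof}
Write $p=\widetilde E$ and apply Proposition \ref{prop-rigid}. If $X$ were zero, then $\Psi$ would have rank one, because coherent states span a dense subspace. So we can fix $z$ with $\xi:=Xz\ne0$. Put $a(m)=\xi^Tm+w^Tz$.

For $\Delta>0$, the function $p_\Delta=p*\gamma_\Delta$ is strictly positive. Precede $\Psi$ by a random displacement with law $\gamma_\Delta$ and apply Proposition \ref{prop-rigid} again. We find that $\Psi(\rho_{(m,I+\Delta)})$ is $p_\Delta(m)$ times a Gaussian state whose mean in the direction $z$ is an affine function $a_\Delta(m)$.

Now apply $\Psi$ to \eqref{eq-conv} with $S=I$, and differentiate the characteristic functions at $0$ in the direction $z$. This gives
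\[
p_\Delta a_\Delta=(pa)*\gamma_\Delta=p_\Delta a+(\Delta\xi)^T\nabla p_\Delta .
\]
Hence $(\Delta\xi)^T\nabla\log p_{t\Delta}=(a_{t\Delta}-a)/t$ is affine for every $t>0$.

As $t\to0$, we have $p_{t\Delta}\to p$ and $\nabla p_{t\Delta}\to\nabla p$ pointwise. So $(\Delta\xi)^T\nabla\log p$ is affine on any ball where $p>0$. The vectors $\Delta\xi$ with $\Delta>0$ span $\BR^{2d}$. Thus $p$ is the exponential of a polynomial of degree at most two on such a ball, and hence everywhere by analyticity.
\end{proof}

Let $q=P(1)$ on $\Gamma(\BC)$. In the state $\rho_m$ it has the law $N(\re m,1)$.

\begin{defn}
A \emph{Gaussian filter} on $d$ modes is a tensor product of $d$ one-mode operators, each of which is one of
\[
\Gamma(\tau)\quad(0<\tau\le1),\qquad\langle\Omega|:\Gamma(\BC)\to\BC,\qquad e^{-q^2/8}.
\]
\end{defn}

A Gaussian filter has norm one. Every coherent vector of its target space is the image of a multiple of a pure Gaussian vector, so its range is dense. For the third factor, this holds because coherent wave functions have the form $\exp(-q^2/4+\alpha q+\beta)$.

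\begin{lemma}\label{lem-filter}
Let $0\le E\le I$ on $\Gamma(\BC^d)$, and suppose that $\widetilde E$ is the exponential of a real polynomial of degree at most two. Then $E=c\,U^\dagger M^\dagger MU$ for a Gaussian unitary $U$, a Gaussian filter $M$ and some $0<c\le1$.
\end{lemma}

\begin{proof}
Since $\widetilde E$ is bounded, a displacement reduces us to $\widetilde E(m)=c_0e^{-m^TAm/2}$ with $A\ge0$. By \eqref{eq-symbol},
\[
|\ip{\psi_{x+Jy}}{E\psi_{x-Jy}}|=c_0\exp\{-\tfrac12x^TAx-\tfrac12y^T(I-A)y\}.
\]
For $x=0$, the Cauchy--Schwarz inequality for $E$ gives
\begin{equation}\label{eq-A}
I-A-J^TAJ\ge0.
\end{equation}
For $x=Jy$, the left side tends to zero along every ray, because $\psi_{2Jy}\to0$ weakly. This gives $I-A+J^TAJ>0$. Adding the two inequalities yields $A<I$.

Put $Q=A(I-A)^{-1}\ge0$ and $g_Q(r)=e^{-r^TQr/2}$. Then $\widetilde E=c_1\,g_Q*\gamma_I$ for some $c_1>0$. For every covariance $S$ we have
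\[
\tr E\rho_{(m,S)}=c_1(g_Q*\gamma_S)(m).
\]
Indeed, by \eqref{eq-conv} these bounded functions agree after convolution with $\gamma_I$, and that convolution is injective. Conjugating $E$ by a Gaussian unitary can therefore replace $Q$ by $L^TQL$, for any symplectic $L$.

By the semidefinite Williamson theorem \cite[Theorem 21.5.3]{Hor85}, followed by a one-mode rescaling, we may assume that the form $Q$ is a sum over the modes of terms $\mu(x^2+y^2)$ with $\mu\ge0$, or $\frac12x^2$. Then $\widetilde E$ factorizes over the modes.

A term $\frac12x^2$ contributes the symbol of $e^{-q^2/4}$. A term $\mu(x^2+y^2)$ contributes a multiple of $\exp\{-\frac\mu{2(1+\mu)}|m|^2\}$. Here $\frac\mu{1+\mu}\le\frac12$, by \eqref{eq-A} for the conjugated operator. Define $\tau\in[0,1]$ by $1-\tau^2=\frac{2\mu}{1+\mu}$. This factor is the symbol of $\Gamma(\tau)^2$, which is $\pr\Omega$ when $\tau=0$. Thus $E=cM^\dagger M$, and $c=\|E\|\le1$.
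\end{proof}

Let $\mathcal G$ be the open convex set of pairs $(m,S)$ with $S+iJ>0$. A subset of $\mathcal G$ is a \emph{uniqueness set} if no nonzero real analytic function on $\mathcal G$ vanishes on it. Every set of positive measure is an example. Lemma \ref{lem-bohr}, applied in linear coordinates centred at $(0,2I)$, gives an example that is a convergent sequence.

\begin{theorem}\label{thm-op}
For a nonzero operation $\Psi:\TC{\BC^d}\to\TC\CK$, consider these statements:
\begin{enumerate}[label=(\roman*)]
\item $\Psi(\rho_{(m,S)})$ is Gaussian up to scale for all $(m,S)$ in some uniqueness set;
\item $\Psi(\rho)$ is Gaussian up to scale for every Gaussian state $\rho$;
\item $\Psi(\rho)=c\,\Phi(MU\rho U^\dagger M^\dagger)$, where $0<c\le1$, $U$ is a Gaussian unitary, $M$ is a Gaussian filter and $\Phi$ is a Gaussian channel;
\item there is a Gaussian unitary $U:\Gamma(\BC^d\oplus\CN)\to\Gamma(\CK\oplus\BC^{d+1}\oplus\CN')$ such that
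\[
\Psi(\rho)=\tr_{2,3}\big((I\otimes\pr\Omega\otimes I)\,U(\rho\otimes\pr\Omega)U^\dagger\big);
\]
\item $\mathrm{id}_{\TC{\BC^k}}\otimes\Psi$ satisfies (ii) for every $k\ge0$.
\end{enumerate}
We always have $(i)\Leftrightarrow(ii)$ and $(iii)\Leftrightarrow(iv)\Leftrightarrow(v)\Rightarrow(ii)$. If $\Psi$ has rank at least two, then all five statements are equivalent.
\end{theorem}

\begin{proof}
$(i)\Rightarrow(ii)$. Near any point of $\mathcal G$ we can write $S=S_0+\Delta$ with a fixed covariance $S_0$ and $\Delta>0$. By \eqref{eq-conv}, $\tr B\rho_{(m,S)}$ is then real analytic on $\mathcal G$ for every bounded $B$. So the identity \eqref{eq-cubic} for the output extends to all of $\mathcal G$. It extends to the boundary because $\rho_{(m,S+tI)}\to\rho_{(m,S)}$ in trace norm as $t\downarrow0$. Now use Lemma \ref{lem-cubic}. The implications $(v)\Rightarrow(ii)\Rightarrow(i)$ are trivial.

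$(v)\Rightarrow(iii)$, and $(ii)\Rightarrow(iii)$ in rank at least two. In the second case apply Lemma \ref{lem-effect} to $\Psi$. In the first, apply it to $\mathrm{id}_{\TC\BC}\otimes\Psi$, which has infinite rank and whose dual sends $I$ to $I\otimes E$. In both cases Lemma \ref{lem-filter} gives $E=c\,U^\dagger M^\dagger MU$.

Write $\Psi(\rho)=\tr_2V\rho V^\dagger$ with $V^\dagger V=E$. Since $M$ has dense range, the rule $\sqrt c\,MU\phi\mapsto V\phi$ extends to an isometry $V_0$ on the target space of $M$. Then $\Phi(\rho)=\tr_2V_0\rho V_0^\dagger$ is a channel, and the formula in (iii) holds. Every coherent vector equals $MU\phi$ for a multiple $\phi$ of a pure Gaussian vector. By (ii), $\Phi$ sends coherent states to Gaussian states, and so it is Gaussian by Theorem \ref{thm-main}.

$(iii)\Rightarrow(iv)$. Each factor of $M$ is obtained by projecting one mode onto the vacuum.
\begin{itemize}
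\item For $\langle\Omega|$, project the mode itself.
\item For $\Gamma(\tau)$, apply a beam splitter $e(u)\otimes\Omega\mapsto e(\tau u)\otimes e(\sqrt{1-\tau^2}\,u)$ and project the ancilla.
\item For $e^{-q^2/8}$, apply $e^{iq\otimes q/2}$ with a vacuum ancilla and project the ancilla.
\end{itemize}
One more ancilla, displaced so that its vacuum probability is $c$, supplies the constant. Follow these steps by the dilation \eqref{eq-dil} of $\Phi$, which does not act on the projected modes.

$(iv)\Rightarrow(v)$. Only the projection needs to be checked. Projecting $r$ modes of a Gaussian state $\rho$ onto the vacuum gives a positive operator with characteristic function
\[
z\mapsto\pi^{-r}\int_{\BC^r}\hat\rho(z\oplus y)\,e^{-\|y\|^2/2}\,dy.
\]
This is the exponential of a polynomial of degree at most two, so the operator is Gaussian up to scale.
\end{proof}

\begin{rmk}
The rank condition is necessary. The operation $\rho\mapsto\tr(E\rho)\pr\Omega$ satisfies (ii) for every $0\le E\le I$, while the proof shows that (v) forces $\widetilde E$ to be Gaussian.

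Coherent inputs alone do not suffice for operations. If $\hat a$ is the annihilation operator, the single Kraus operator $\hat a\,\Gamma(\frac12)$ sends coherent vectors to multiples of coherent vectors. It has $\widetilde E(0)=0$, so (ii) fails by Lemma \ref{lem-effect}.
\end{rmk}

\section{Approximately Gaussian Channels}\label{sec-stable}

In this section $c$, $C$ and all implied constants are positive and absolute. We first prove a quantitative form of Lemma \ref{lem-liouville}. Its first step is a superstability argument in the manner of Baker \cite{Bak80}.

\begin{lemma}\label{lem-quant}
Let $R=2^N$ be sufficiently large and let $\eps\le e^{-25R^2}$. Let $f(s,t)$ be entire in $s$ for each $t\in\BR$, with $|f(s,t)|\le e^{(\im s)^2/2}$. Suppose that
\[
\big|f(s,t)-e^{-ia(s)t-b(s)t^2/2}\big|\le\eps\qquad\forall\,s,t\in\BR,
\]
where $a$ is real, $b\ge0$, $a(0)=0$ and $b(0)=1$. Put $h=f(\cdot,1/R)$ and $a_1=-R\im\big(h'(0)/h(0)\big)$. Then, for real $s$ with $|s|\le cR$,
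\[
|b(s)-1|+|a(s)-a_1s|\le C(1+s^2)/R.
\]
\end{lemma}

\begin{proof}
Put $g(s,t)=f(s,t)f(s,-t)$. The entire functions
\[
g(s,2t)-g(s,t)^4,\qquad f(s,2t)-f(s,t)^2g(s,t)
\]
are bounded by $10\eps$ for real $s$, and by $2e^{16R^2}$ for $|\im s|\le2R$. By the three lines theorem, for $|\im s|\le R$ they are bounded by
\[
\sqrt{20\eps}\,e^{8R^2}\le\eta:=e^{-4R^2}.
\]

\smallskip\noindent\textsc{Step 1:} \emph{The variance.}
For $|\im s|\le R$, the finite number $\mu=\sup_t|g(s,t)|$ satisfies $\mu^4\le\mu+\eta$. Hence $\mu\le2$. Cauchy's estimate gives
\[
|g(s,1)-e^{-1}|\le4|s|/R+2\eps\qquad(|s|\le R/2).
\]
For $|s|\le R/40$ we conclude that $|g(s,1)|\ge e^{-2}$. If $s$ is also real, then $|e^{-b(s)}-e^{-1}|\le4|s|/R+4\eps$. This gives $b(s)\le2$ and the required bound on $b$.

\smallskip\noindent\textsc{Step 2:} \emph{A bound for $h$.}
Fix a complex $s$ with $|s|\le R/40$, and put $\lambda_j=-4^{-j}\log|g(s,2^j)|$. Then $\lambda_0\le2$. For $-N\le j<N$, the numbers $\exp(-4^{j+1}\lambda_j)$ and $\exp(-4^{j+1}\lambda_{j+1})$ differ by at most $\eta$. If one of $\lambda_j,\lambda_{j+1}$ is at most $3$, then the corresponding number is at least $e^{-3R^2}$, and so
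\[
|\lambda_{j+1}-\lambda_j|\le2R^2e^{-R^2}\le1/N.
\]
Induction outward from $j=0$ shows that $\lambda_j\le3$ for $|j|\le N$.

Thus $|f(s,t)|^2\le(|f(s,2t)|+\eta)e^{3t^2}$ for dyadic $t\in[1/R,R]$. With $u(t)=\log\max(1,|f(s,t)|)$, and since $\eta\le t^2$, this gives
\[
\frac{u(t)}t\le\frac{u(2t)}{2t}+2t.
\]
Sum over dyadic $t$ from $1/R$ to $R/2$ and use $u(R)\le R^2$. We obtain $Ru(1/R)\le3R$. Hence $|h|\le e^3$ on the disc $|s|\le R/40$.

\smallskip\noindent\textsc{Step 3:} \emph{The mean.}
We have $|h(0)-1|\le R^{-2}$. By Cauchy's estimate, $|h-1|\le\frac12$ on a disc $|s|\le2cR$ with $c\le1/80$. The principal logarithm $\ell=\log h$ is bounded by $1$ there. Consequently
\[
|\ell(s)-\ell(0)-\ell'(0)s|\le C|s|^2/R^2\qquad(|s|\le cR).
\]
For real $s$ in this range, $\im\ell(s)+a(s)/R$ lies within $C\eps$ of $2\pi\nu(s)$ for an integer $\nu(s)$, and $\nu(0)=0$.

We claim that $|a(s)-a(s')|<\pi$ whenever $|s-s'|\le\frac1{10}$. Otherwise, at $t=\pi/|a(s)-a(s')|\le1$ the two Gaussians have opposite phases and moduli at least $e^{-1}$. But $|\partial_sf|\le e^{1/2}$ on the real axis, by Cauchy's estimate. This would give $2e^{-1}\le e^{1/2}/10+2\eps$, which is false.

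The claim and the continuity of $\ell$ show that $\nu$ is locally constant, hence zero. Therefore $|a(s)-a_1s|\le Cs^2/R+CR\eps$.
\end{proof}

We also need two perturbation bounds that do not depend on the energy. Bounds of this type are known \cite{BMEM25}, and we include a short proof.

\begin{lemma}\label{lem-pert}
For a covariance $S$ on finitely many modes, a vector $v$ and $\Delta\ge0$,
\[
\|\rho_{(v,S)}-\rho_{(0,S)}\|_1\le\|S^{-1/2}v\|,\qquad\|\rho_{(0,S+\Delta)}-\rho_{(0,S)}\|_1\le\tr(S^{-1}\Delta).
\]
\end{lemma}

\begin{proof}
Take $G$ and $T_0$ from Proposition \ref{prop-pur} with $w=0$. Put $x=T_0S^{-1}v$, so that $\|x\|^2=v^TS^{-1}v$. The channel $\rho\mapsto\tr_2G\rho G^\dagger$ sends $\rho_{sx}$ to $\rho_{(sv,S)}$.

The first two derivatives of $s\mapsto\psi_{sx}$ have norms $\|x\|/2$ and $\sqrt3\|x\|^2/4$. So those of $s\mapsto\rho_{(sv,S)}$ have trace norms at most $\|x\|$ and $2\|x\|^2$. This proves the first inequality. It also shows that
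\[
\big\|\tfrac12(\rho_{(v,S)}+\rho_{(-v,S)})-\rho_{(0,S)}\big\|_1\le v^TS^{-1}v.
\]
Integrating against $\gamma_\Delta$ proves the second.
\end{proof}

\begin{theorem}\label{thm-stable}
Let $\Psi:\TC\CH\to\TC{\BC^n}$ be a channel and let $0<\eps\le\frac12$. Suppose that for every $m\in\CH$ there is a Gaussian state $\sigma_m$ with $\|\Psi(\rho_m)-\sigma_m\|_1\le\eps$. Then there is a Gaussian channel $\Phi$ such that
\[
\|\Psi(\rho_m)-\Phi(\rho_m)\|_1\le\frac{Cn(1+\|m\|^2)}{\sqrt{\log(1/\eps)}}\qquad\forall\,m\in\CH.
\]
\end{theorem}

\begin{proof}
We may assume that $\eps$ is small. Let $R$ be the largest power of two with $25R^2\le\log(1/\eps)$. Write $\sigma_m=\rho_{(v_m,S_m)}$ and $S=S_0$. After displacing the output, we may assume that $v_0=0$.

\smallskip\noindent\textsc{Step 1:} \emph{The channel $\Phi$.}
Let $V$ be a Stinespring isometry of $\Psi$, with a sufficiently large environment. Uhlmann's theorem and the Fuchs--van de Graaf inequality give a purification $\theta$ of $\sigma_0$ with $\|V\Omega-\theta\|\le\sqrt\eps$. Let $\Pi$ be the projection of $\Gamma(\CH)$ onto its one-particle subspace $\CH$, and define
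\[
Xz=-i\,\Pi V^\dagger P(z)\theta.
\]
Differentiating \eqref{eq-gram} gives $\ip{P(z)\theta}{P(z')\theta}=z^TSz'+i\im\ip z{z'}$. Since $\Pi V^\dagger$ is a contraction, $X$ and $Y=S-X^TX$ satisfy \eqref{eq-cp}. Proposition \ref{prop-dil} provides a Gaussian channel with $\Phi(\rho_m)=\rho_{(X^Tm,S)}$.

\smallskip\noindent\textsc{Step 2:} \emph{Comparison of parameters.}
Fix a unit vector $x\in\CH$ and a vector $z$ with $z^TSz=1$. Let $f(s,t)$ be the symbol of $\Psi^*(W(tz))$ at $sx$. By \eqref{eq-symbol}, Lemma \ref{lem-quant} applies with $a(s)=v_{sx}^Tz$ and $b(s)=z^TS_{sx}z$.

The derivative of $V\psi_{sx}$ at $s=0$ is $\chi=V(ix/2)$, where $ix/2$ is viewed as a one-particle vector. Differentiating $h-1$, we get
\[
h'(0)=\ip\chi{(W(z/R)-I)V\Omega}+\ip{(W(-z/R)-I)V\Omega}\chi.
\]
Since $\|P(z)^2\theta\|=\sqrt3$ and $\sqrt\eps\le R^{-2}$,
\[
(W(\pm z/R)-I)V\Omega=\mp iR^{-1}P(z)\theta+O(R^{-2}).
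\]
Also $\ip\chi{P(z)\theta}=\frac12\ip x{Xz}$ and $\|Xz\|\le1$. Therefore $h'(0)=-iR^{-1}x^TXz+O(R^{-2})$, and so $a_1=x^TXz+O(1/R)$.

As $x$ and $z$ were arbitrary, for $\|m\|\le cR$ we obtain
\[
\|S^{-1/2}(v_m-X^Tm)\|\le\delta,\qquad(1-\delta)S\le S_m\le(1+\delta)S,\qquad\delta:=C(1+\|m\|^2)/R.
\]

\smallskip\noindent\textsc{Step 3:} \emph{The trace norm.}
The assertion is trivial if $\delta>\frac12$, and this includes the case $\|m\|>cR$. Otherwise $0\le(1+\delta)S-S_m\le4\delta S_m$. Use Lemma \ref{lem-pert} to compare both covariances with $(1+\delta)S$, and then to shift the mean. This gives
\[
\|\sigma_m-\Phi(\rho_m)\|_1\le8n\delta+2n\delta+\delta.
\]
Adding $\eps$ completes the proof.
\end{proof}

The logarithm cannot be avoided, even for one mode. The proof of the following theorem is in the Appendix.

\begin{theorem}\label{thm-sharp}
For every sufficiently small $\eps>0$ there is a channel $\Psi$ on $\Gamma(\BC)$ that satisfies the hypothesis of Theorem \ref{thm-stable} and for which every Gaussian channel $\Phi$ obeys
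\[
\max_{m\in\{-1,0,1\}}\|\Psi(\rho_m)-\Phi(\rho_m)\|_1\ge\frac c{\sqrt{\log(1/\eps)}}.
\]
\end{theorem}

\section{Conclusion}

The descriptions of a Gaussian channel remain equivalent for countably many modes, and they all follow from Gaussianity of the outputs on one sequence of coherent states. With finitely many input modes, the equivalence extends to post-selected operations of rank at least two. With finitely many output modes, the test on all coherent states is stable at the rate $(\log(1/\eps))^{-1/2}$, and no better. Three questions are not settled here.
\begin{enumerate}
\item Can the factor $\sqrt3$ in Theorem \ref{thm-main}(ii) be lowered? Remark \ref{rmk-sharp} shows that completeness of $\Lambda$ itself is necessary.
\item Does an analogue of Theorem \ref{thm-op} hold for infinitely many input modes?
\item What is the optimal dependence on $n$ and $\|m\|$ in Theorem \ref{thm-stable}?
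\end{enumerate}

\appendix
\section{Optimality of the Stability Rate}

We construct a Markov kernel that turns $N(\mu,1)$ into a law very close to $N(a(\mu),1)$, for a nonlinear function $a$. The idea of solving the backward heat equation and discarding the negative part of the resulting kernel is used for such problems by Lou, Bresler and Pananjady \cite{LBP25}. We control the negative part by a saddle point argument.

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
Define $R$ by $\eps=e^{-R^2/4}$. Put $\kappa=1/100$ and $a(\zeta)=\kappa R\cos(\zeta/R)$. On the strip $|\im\zeta|\le R$ we have $|a^{(j)}|\le2\kappa R^{1-j}$ for all $j\ge0$. Let $\varphi$ be the standard normal density, continued analytically. On this strip,
\begin{equation}\label{eq-phi}
|\varphi(r-a(\zeta))|\le e^{2\kappa^2R^2}\varphi(r-\re a(\zeta))\qquad(r\in\BR).
\end{equation}
Define the real kernel
\[
k(x,r)=\int_{-R}^R\varphi(\xi)\,\varphi(r-a(x+i\xi))\,d\xi.
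\]
Then $\int k(x,r)\,dr=1-O(e^{-R^2/2})$.

\smallskip\noindent\textsc{Step 1:} \emph{The action on Gaussians.}
In $\int k(x,r)\varphi(x-\mu)\,dx$, the disc $|x+i\xi-\mu|\le R$ contributes exactly $(1-e^{-R^2/2})\varphi(r-a(\mu))$, by the mean value property. The rest is bounded using \eqref{eq-phi}. Hence, uniformly in $\mu\in\BR$,
\begin{equation}\label{eq-kernel}
\Big\|\int k(x,\cdot)\varphi(x-\mu)\,dx-\varphi(\cdot-a(\mu))\Big\|_{L^1}=O(e^{-R^2/3}).
\end{equation}

\smallskip\noindent\textsc{Step 2:} \emph{The negative part.}
By \eqref{eq-phi}, $\int_{|r|>R}|k(x,r)|\,dr=O(e^{-R^2/3})$. For $|r|\le R$, write
\[
k(x,r)=\frac1{2\pi i}\int_{x-iR}^{x+iR}e^{\omega(\zeta)}\,d\zeta,\qquad\omega(\zeta)=\tfrac12(\zeta-x)^2-\tfrac12(r-a(\zeta))^2.
\]
On the strip, $|\omega''-1|\le\frac12$ and $|\omega'''|\le1/R$. Also $|\omega'(x)|\le4\kappa R$. So $\omega'$ has a real zero $x_*$ with $|x_*-x|\le8\kappa R$.

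Move the contour to $\re\zeta=x_*$. On the horizontal segments $\re\omega\le(34\kappa^2-\frac12)R^2$, so they contribute $O(e^{-2R^2/5})$. On the vertical segment, $\omega(x_*+i\xi)-\omega(x_*)$ has real part in $[-\xi^2,-\xi^2/4]$, and its imaginary part has modulus at most $|\xi|^3/(6R)$. Since $\cos u\ge1-|u|$, the real part of this contribution is at least
\[
\frac{e^{\omega(x_*)}}{2\pi}\Big(\int_{-1}^1e^{-\xi^2}d\xi-\frac1{6R}\int_\BR|\xi|^3e^{-\xi^2/4}d\xi\Big),
\]
which is positive for large $R$.

Thus the negative part of $k(x,\cdot)$ has mass $O(e^{-R^2/3})$, uniformly in $x$. The normalized positive part $\bar k$ is therefore a Markov kernel that also satisfies \eqref{eq-kernel}.

\smallskip\noindent\textsc{Step 3:} \emph{The channel.}
Let $\Psi$ measure $q$, draw $r$ from $\bar k(x,\cdot)$ when the outcome is $x$, and prepare $\rho_r$. By \eqref{eq-kernel}, for large $R$ every $\Psi(\rho_m)$ lies within $\eps$ of the Gaussian state
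\[
\sigma_m=\int\varphi(r-a(\re m))\,\rho_r\,dr,\qquad\hat\sigma_m(1)=e^{-1-ia(\re m)}.
\]
For a channel $\Theta$ put $F_\Theta(m)=\widehat{\Theta(\rho_m)}(1)$ and
\[
D(\Theta)=F_\Theta(1)F_\Theta(-1)-F_\Theta(0)^2.
\]
Every Gaussian channel $\Phi$ has $D(\Phi)=0$. On the other hand, $2a(0)-a(1)-a(-1)\sim\kappa/R$, so $|D(\Psi)|\ge c/R$. Finally,
\[
|D(\Psi)-D(\Phi)|\le4\max_{m\in\{-1,0,1\}}\|\Psi(\rho_m)-\Phi(\rho_m)\|_1,
\]
and $R=2\sqrt{\log(1/\eps)}$.
\end{proof}

\end{document}
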